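# Near-Quadratic Lower Bounds for Propagating SAT Encodings of Factored Binarized Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharing counters among the neurons of a binarized layer can shrink its SAT encoding from quadratic to almost linear size. We show that this saving can be incompatible with unit propagation. Call an encoding *propagating* if unit propagation activates a neuron as soon as the assigned inputs force it to be active. We construct a fully connected layer with $n$ inputs and $n$ neurons that has a factored encoding with $O(n\log^2 n)$ clauses, while every propagating encoding has $\Omega(n^2/\log n)$ clauses. Clause width and auxiliary variables are unrestricted. More generally, consider any fully connected layer with biases in $\{-1,0,1\}$ whose weights are covered by $k$ factorings. Up to a factor polynomial in $k$ and in the logarithm of the layer's size, its smallest propagating encoding has size equal to the number of inputs and neurons plus the weight of a minimum spanning tree of the weight vectors. A polynomial loss in $k$ is necessary. Without any propagation requirement, almost all such $n\times n$ layers still need $\Omega(n^{3/2}/\log n)$ clauses.

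## 1 Introduction

A neuron of a Binarized Neural Network (BNN) counts the inputs that agree with its weights and compares the count with a threshold. A layer is therefore a system of cardinality constraints over common variables, and its verification can be handed to a SAT solver [1, 2]. Encoding the neurons separately costs at least one clause per weight, up to a constant factor.

Cheng, Nührenberg, Huang and Ruess [1] proposed to avoid this cost by *inter-neuron factoring*: when several neurons agree on some weights, that part of the count is computed once. They proved that the best factoring is hard to find. They also noted that factoring can be combined with sorting networks, although this brought no benefit in their first experiments.

Sorting networks and other unary counters are used in SAT because they let unit propagation draw conclusions from partial assignments [3, 4, 5]. Binary adders lack this property. One would like an encoding that is as small as the factored one and propagates as well as the unary one.

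In this paper we show that such an encoding does not exist in general. Our lower bound applies to every CNF formula, whether or not it is built from counters. For a fully connected layer with biases in $\{-1,0,1\}$, let $\mathsf{mst}$ be the weight of a minimum spanning tree of its weight vectors in the Hamming metric. If $k$ factorings cover the layer, then every propagating encoding has
$$\Omega\big(\mathsf{mst}/(k^7\log n)\big)$$
clauses. Conversely, every such layer with $m$ neurons has an arc-consistent encoding of size $n+m+\mathsf{mst}$, up to logarithmic factors. Thus, when a few shared counters describe the layer, the price of propagation is set by the distances between its neurons.

Section 2 fixes the notation. Section 3 states the lower bound and the matching construction. Section 4 treats layers that need many factorings, and encodings that do not propagate. Section 5 discusses earlier work and Section 6 concludes. All proofs are in the appendix.

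## 2 Preliminaries

A *layer* has inputs $x\in\{\pm1\}^n$ and $m$ neurons, where $n,m\ge2$. Neuron $i$ has weights $w_i\in\{\pm1\}^n$ and a bias $b_i\in\{-1,0,1\}$. Its output $y_i$ is true iff $\langle w_i,x\rangle+b_i\ge0$. This includes the fully connected hidden layers of [1]. We write $\log$ for the binary logarithm.

Let $W_i$ be the set of the $n$ literals "$x_j=w_{ij}$". Then $y_i$ is true iff at least
$$\tau_i=\lceil (n-b_i)/2\rceil$$
literals of $W_i$ are true. A *partial input* is a consistent set of input literals. It is *total* if it has $n$ elements.

**Definition 1 (factoring).** A factoring is a pair $(I,J)$ of a set of neurons and a set of inputs such that $w_{ij}=w_{i'j}$ for all $i,i'\in I$ and $j\in J$. It *covers* the weights in $I\times J$, and its *cost* is $|I|+|J|$.

Unlike [1], we allow $|I|=1$ and we allow factorings to overlap. This only widens the scope of our lower bound.

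An *encoding* of a layer is a CNF formula $F(x,y,z)$ whose models, projected to $(x,y)$, are exactly the input–output pairs of the layer. Its size $|F|$ is its number of clauses.

For a set $\rho$ of literals, $\mathsf{UP}(\rho)$ is the least superset of $\rho$ closed under the following rule: if a clause contains $\ell$ and the negations of all its other literals are in the set, add $\ell$. We call those negations the *premises* of the step and $\ell$ its *conclusion*. The operator $\mathsf{UP}$ is monotone. It is also sound: every model of $F$ that satisfies $\rho$ satisfies $\mathsf{UP}(\rho)$.

**Definition 2 (propagation).** An encoding *propagates with lag* $\lambda\in\{0,1,2,\dots\}$ if, for every neuron $i$ and every partial input $\rho$,
$$|\rho\cap W_i|\ge\tau_i+\lambda\quad\Longrightarrow\quad y_i\in\mathsf{UP}(\rho).$$
It is *propagating* if this holds with $\lambda=0$.

**Definition 3 (arc consistency).** An encoding is *arc-consistent* if the following holds for each neuron $i$ separately. From any partial assignment to $x$ and $y_i$, unit propagation derives a conflict if the constraint of neuron $i$ cannot be met. Otherwise it derives every literal over $x,y_i$ implied by the assignment and that constraint.

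Arc-consistent encodings are propagating. Neither notion asks for inferences that combine different neurons.

## 3 Factoring versus Unit Propagation

### 3.1 Lower bounds

Our main result applies to any set of factorings, including one that covers only part of the layer.

**Theorem 1.** *If $k\ge1$ factorings cover all but $r$ weights of a layer, then every propagating encoding $F$ of the layer satisfies*
$$|F|\ \ge\ \frac{\mathsf{mst}-8r\log 2n}{32\,k^7\log 2n}.$$

The proof starts from a partial input whose last literal just forces a neuron. For the neuron's output, that last literal could have been replaced by agreeing inputs from any other block. For the literal itself, no replacement works. We locate a propagation step at which the first behaviour arises from the second. Its premises determine how many inputs have been assigned, and its conclusion identifies the neuron. The clause used in that step therefore cannot be reused often.

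The same argument gives a sharper bound on an explicit family, even when propagation is allowed to be late.

**Theorem 2.** *For all large $n$ one can construct in polynomial time a layer with $n$ inputs and $n$ neurons such that:*

1. *$O(\log n)$ non-overlapping factorings cover it, and they yield a 3-CNF encoding with $O(n\log^2n)$ clauses;*
2. *for every $\lambda\ge0$, every encoding that propagates with lag $\lambda$ has $\Omega\big(n^2/((\lambda+1)\log n)\big)$ clauses.*

An encoding of this layer with $n\,\mathrm{polylog}\,n$ clauses must therefore miss a forced output on some partial input that exceeds the threshold by $n/\mathrm{polylog}\,n$.

A near-quadratic bound holds whenever factoring brings a layer of well-separated neurons down to almost linear cost.

**Corollary 1.** *If factorings of total cost $c$ cover a layer, then every propagating encoding has $\Omega\big(\mathsf{mst}^8/(c^{14}\log^8n)\big)$ clauses. In particular, $c\le n^{1+\varepsilon}$ and $\mathsf{mst}\ge n^{2-\varepsilon}$ give $\Omega(n^{2-22\varepsilon}/\log^8n)$.*

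### 3.2 A matching encoding

Similar neurons can share work without losing propagation. If a group of neurons disagrees on only $d$ inputs, then only $d+2$ threshold tests on their common count matter. Algorithm 1 applies this observation recursively. Put $\tau=\lceil(n-1)/2\rceil$, so that every $\tau_i$ is $\tau$ or $\tau+1$.

**Algorithm 1: Building an arc-consistent encoding.**

1. List the neurons in a preorder traversal of a minimum spanning tree. Make them the leaves of a balanced binary tree, in this order.
2. For each node $v$, let $C_v$ be the intersection of the sets $W_i$ below $v$, and let $d_v=n-|C_v|$. Give the root an extra parent with $C=\emptyset$.
3. Node $v$ carries $d_v+2$ wires, stating that at least $\tau-d_v,\dots,\tau+1$ literals of $C_v$ are true. At the extra parent these are constants.
4. For a child $v'$ of $v$, let $a=d_v-d_{v'}$. Sort the wires of $v$ together with the $a$ literals of $C_{v'}\setminus C_v$, true values first. Outputs $a+1,\dots,d_v+2$ are the wires of $v'$.
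5. At leaf $i$, equate $y_i$ with the wire for $\tau_i$. Encode every gate by its Tseitin clauses.

**Theorem 3.** *For every layer, Algorithm 1 produces in polynomial time an arc-consistent 3-CNF encoding with $O\big((n+m+\mathsf{mst}\cdot\log m)\log^2n\big)$ clauses. If $k$ factorings cover the layer, this is within a factor $O(k^7\log m\log^3n)$ of the smallest propagating encoding.*

The algorithm does not need to know the factorings.

## 4 Beyond Few Factorings

The spanning tree does not determine the cost of propagation for every layer. The *Walsh–Hadamard layer* has $n=2^d$ inputs and neurons, both indexed by $\{0,1\}^d$. Its weights are $w_{aj}=(-1)^{\langle a,j\rangle}$ and its biases are zero. It has $\mathsf{mst}=n(n-1)/2$ and is covered by $n$ factorings.

**Theorem 4.** *The Walsh–Hadamard layer has a propagating 3-CNF encoding with $O(n^{9/5}\log^6n)$ clauses. Hence $k^7$ in Theorem 1 cannot be replaced by $k^\gamma$ for any $\gamma<1/5$.*

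On any one input, few neurons of this layer have an unusually large partial count. The encoding routes those neurons to a common pool of counters. Theorem 1 shows that such routing, like every other device, has limited effect when $k$ is small.

Finally we drop the propagation requirement. A formula with $O(n)$ wide clauses can store $n^2$ bits, so direct counting gives only a linear lower bound on the number of clauses. Typical layers need more.

**Theorem 5.** *There is a constant $c>0$ such that, for all but a $2^{-\Omega(n^2)}$ fraction of the $n\times n$ weight matrices and for all biases in $\{-1,0,1\}$, every encoding has at least $c\,n^{3/2}/\log n$ clauses.*

## 5 Related Work

Narodytska et al. [2] encode each neuron with sequential counters. Jia and Rinard [6] and Yang et al. [7] handle cardinality constraints natively in the solver. Our bounds concern clausal encodings and do not restrict such solvers.

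Bessiere, Katsirelos, Narodytska and Walsh [8] related unit propagation to monotone circuits and obtained superpolynomial bounds for AllDifferent. Their correspondence loses polynomial factors, so it cannot distinguish linear from quadratic size. For cardinality constraints, the unrestricted clause bounds known to us are linear, such as that of Kučera, Savický and Vorel [9] for at-most-one. Krapivin, Przybocki and Subercaseaux [10] study the minimum number of clauses for general Boolean functions, with lower bounds obtained by counting.

The closest precedents for our main argument are the monotone lower bounds for Boolean matrix multiplication [11, 12] and Wegener's $n^2/\log n$ bound for a generalized product [13]. The idea of charging the first gate with a suitable property comes from that literature. Those bounds count gates of bounded fan-in in acyclic circuits, whereas clauses may be wide and may propagate cyclically. Nechiporuk-type bounds [14] need matrices without large all-one rectangles, so they do not apply to the layers of Theorem 2. Restricting attention to subsets of one total input is also the basis of the hazard derivative of Ikenmeyer et al. [15].

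Spanning trees have been used to speed up matrix products [16] and BNN inference [17]. Those methods subtract counts, which does not preserve propagation. Algorithm 1 avoids subtraction by the standard divide-and-conquer treatment of offline deletions. Its arc consistency follows from the known path argument for comparator networks [18].

Theorem 4 uses the superimposed codes of Kautz and Singleton [19]. Theorem 5 combines Schuler's width reduction [20] with a matching argument in the style of [21].

## 6 Conclusions

For layers covered by polylogarithmically many factorings, we have determined the size of the smallest propagating encoding up to polylogarithmic factors. It can be almost quadratic while the factored encoding is almost linear. On such layers, no choice of counter, auxiliary variables or clause width achieves both the size of the factored encoding and the propagation of a sorting network.

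These are bounds on formula size and do not by themselves bound solver running time. Two questions remain open. The best exponent of $k$ in Theorem 1 lies between $1/5$ and $7$. For unrestricted encodings of random layers, we do not know whether $n^{2-o(1)}$ clauses are necessary.

## Appendix – Proof of Theorems

We use two standard results.

- A network of $O(t\log^2t)$ comparators sorts $t$ wires [22].
- If $\varphi$ on the uniform cube $\{\pm1\}^t$ changes by at most $1$ when one coordinate changes, then each of $\Pr[\varphi\ge\mathbb E\varphi+a]$ and $\Pr[\varphi\le\mathbb E\varphi-a]$ is at most $e^{-2a^2/t}$ for $a\ge0$ [23].

**Lemma 1.** *Every encoding has at least $\max\{m,(n-1)/2\}$ clauses.*

*Proof.* If flipping one variable destroys a model, then some clause has that variable's literal as its only true literal. Different variables give different clauses. In any model, this applies to all $m$ outputs. In a model with exactly $\tau_1$ true literals in $W_1$, it applies to those $\tau_1$ inputs. ∎

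### The charging lemma

Fix integers $\lambda\ge0$ and $K,L,s\ge1$, a total input $X$, and a set $G$ of neurons. Let $B_1,\dots,B_K\subseteq X$ be disjoint ordered *blocks* of $L(\lambda+1)$ literals each. Let $T_0\subseteq T_1\subseteq\cdots$ be subsets of $X$ disjoint from all blocks. For $q\in\{0,\dots,L-1\}^K$ define
$$\rho(u,q)=T_u\ \cup\ \bigcup_{h=1}^K\{\text{the first }q_h(\lambda+1)\text{ literals of }B_h\}.$$

**Lemma 2.** *Assume the following.*

*(i) For each $i\in G$, at least $s$ blocks lie in $W_i$. For all distinct $i,i'\in G$, at least $s$ blocks lie in $W_i\setminus W_{i'}$.*

*(ii) For each $i\in G$ and each $q$, there is $u\ge1$ with*
$$|\rho(u-1,q)\cap W_i|=\tau_i-1,\qquad|\rho(u,q)\cap W_i|=\tau_i+\lambda.$$

*Then every encoding $F$ that propagates with lag $\lambda$ has $|F|\ge s|G|L/K$.*

*Proof.* **Choosing a clause.** Fix $i\in G$ and $q$, and take $u$ from (ii). Put
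$$\rho^+=\rho(u,q),\qquad\rho^-=\rho(u-1,q),\qquad\sigma=\rho^-\cup(X\setminus W_i).$$
Call a literal *relevant* if it lies in $\mathsf{UP}(\rho^+)\setminus\mathsf{UP}(\sigma)$. Say that a block $B_h\subseteq W_i$ *restores* a literal if that literal lies in $\mathsf{UP}(\rho^-\cup B_h)$. Call a literal *flexible* if fewer than $s$ of the blocks in $W_i$ fail to restore it.

The output $y_i$ lies in $\mathsf{UP}(\rho^+)$ by propagation. The set $\sigma$ contains only $\tau_i-1$ literals of $W_i$, so it extends to an input on which $y_i$ is false. By soundness, $y_i$ is relevant. Every block in $W_i$ adds at least $\lambda+1$ literals to $\rho^-$, so $y_i$ is also flexible.

A relevant literal belonging to $\rho^+$ lies in $T_u\setminus T_{u-1}$. No block restores it, since $\rho^-\cup B_h$ extends to an input that falsifies it. By (i), it is not flexible.

Fix an order in which $\mathsf{UP}(\rho^+)$ is derived, and let $\ell$ be the first literal that is both relevant and flexible. Then $\ell\notin\rho^+$, so it is derived by some clause $C$. Since $\ell\notin\mathsf{UP}(\sigma)$, some premise $\ell_0$ of this step is not in $\mathsf{UP}(\sigma)$. This premise is relevant and precedes $\ell$, so it is not flexible. Hence at least $s$ indices $j$ satisfy
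$$B_j\subseteq W_i\quad\text{and}\quad\ell_0\notin\mathsf{UP}(\rho^-\cup B_j).\tag{1}$$
For each such $j$, map the triple $(i,q,j)$ to $(C,j,q_{-j})$, where $q_{-j}$ omits coordinate $j$.

**The map is injective.** Suppose that $(i,q,j)$ and $(i',q',j)$ have the same image. We mark the objects belonging to the second triple with primes.

First, $\ell=\ell'$. Fix a model of $F$ with input $X$. It satisfies both $\mathsf{UP}(\rho(u,q))$ and $\mathsf{UP}(\rho(u',q'))$. So each of $\ell$ and $\ell'$ is the unique true literal of $C$ in this model. The two steps thus have the same conclusion and the same premises.

Second, $u=u'$. Suppose $u'<u$. Since $q$ and $q'$ agree outside coordinate $j$, we have $\rho(u',q')\subseteq\rho^-\cup B_j$. But $\ell_0\in\mathsf{UP}(\rho(u',q'))$, which contradicts (1). The case $u<u'$ is symmetric.

Third, $i=i'$. By symmetry assume $q_j\le q'_j$. If $i\ne i'$, then (i) and the flexibility of $\ell$ give a block $B_h\subseteq W_i\setminus W_{i'}$ that restores $\ell$. Now
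$$\rho(u-1,q)\cup B_h\ \subseteq\ \rho(u-1,q')\cup(X\setminus W_{i'})=\sigma'.$$
So $\ell\in\mathsf{UP}(\sigma')$, which contradicts the relevance of $\ell'$.

Finally, $\rho(u,q)$ and $\rho(u,q')$ both contain exactly $\tau_i+\lambda$ literals of $W_i$. They can differ only inside $B_j\subseteq W_i$, so $q=q'$.

There are at least $s|G|L^K$ triples and at most $|F|KL^{K-1}$ images. The bound follows. ∎

### Proof of Theorem 1

**Finding separated neurons.** Let $N_1$ contain one neuron for each distinct weight vector. For $\Delta=1,2,4,\dots$, let $N_{2\Delta}$ be a maximal subset of $N_\Delta$ with pairwise distances at least $2\Delta$. Join each member of $N_\Delta\setminus N_{2\Delta}$ to a member of $N_{2\Delta}$ at distance less than $2\Delta$. Once $\Delta>n$, a single neuron remains. Hence
$$\mathsf{mst}\le\sum_{\Delta\le n}2\Delta|N_\Delta|,$$
where the sum has at most $\log2n$ terms. Fix $\Delta\le n$ with $\Delta|N_\Delta|\ge\mathsf{mst}/(2\log2n)$.

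Discard from $N_\Delta$ the neurons with more than $\Delta/4$ uncovered weights. There are at most $4r/\Delta$ of them. The number $M$ of remaining neurons satisfies
$$M\Delta\ge\frac{\mathsf{mst}}{2\log2n}-4r.$$
It therefore suffices to prove $|F|\ge M\Delta/(16k^7)$, and we may assume $M\ge1$. If $\Delta<4k^4$, Lemma 1 gives this bound. Otherwise put
$$L=\lfloor\Delta/(4k^4)\rfloor\ge\Delta/(8k^4),$$
and note that $n\ge4k^4$.

**Choosing blocks.** Each remaining neuron has at least $3n/4$ covered weights, so it belongs to a factoring with at least $3n/(4k)$ inputs. One such factoring $(I^*,J^*)$ contains a set $G_0$ of at least $M/k$ remaining neurons.

For factorings $f=(I,J)$ and $f'=(I',J')$, let $D_{ff'}$ be the set of positions in $J\cap J'$ at which they prescribe opposite weights. Two distinct neurons $i,i'\in G_0$ differ in at least $\Delta/2$ positions that are covered for both. So there are $f\ne f'$ with $i\in I$, $i'\in I'$ and
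$$|D_{ff'}|\ge\Delta/(2k^2)\ge k^2L.$$
This set avoids $J^*$, on which the two neurons agree.

For every ordered pair $(f,f')$ obtained in this way, greedily choose $L$ positions of $D_{ff'}$, keeping all choices disjoint. Choose one further set of $L$ positions in $J^*$. This gives $K\le k^2$ disjoint sets, with $KL\le n/(4k)$.

Define a total input $X$ as follows.

- On $J^*$ it equals the common weights of $I^*$.
- On the set chosen for $(f,f')$ it equals the weights of $f$.
- On all other positions it is constantly $+1$ or constantly $-1$. Choose the sign so that these positions contribute a nonnegative amount to the weighted sum for at least half of the neurons of $G_0$.

Let $G$ consist of those neurons, so $|G|\ge M/(2k)$. The blocks are the literals of $X$ on the $K$ chosen sets. Condition (i) of Lemma 2 holds with $s=1$. Indeed, the block inside $J^*$ lies in every $W_i$ with $i\in G$, and the block for $(f,f')$ lies in $W_i\setminus W_{i'}$.

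**Crossing the threshold.** Let $T$ be the rest of $X$, in any order, and let $T_u$ consist of its first $u$ literals. Let $i\in G$. The blocks contain at most $n/4<\tau_i$ literals, so $|\rho(0,q)\cap W_i|<\tau_i$.

Now assign $T$ and set every block position against neuron $i$. The weighted sum, including the bias, is at least
$$(|J^*|-L)-KL-1\ \ge\ \frac n{4k}-1\ \ge\ 0.$$
So $|T\cap W_i|\ge\tau_i$. The count $|\rho(u,q)\cap W_i|$ grows with $u$ in steps of at most one, which proves (ii) for $\lambda=0$. Lemma 2 gives
$$|F|\ge\frac M{2k}\cdot\frac\Delta{8k^4}\cdot\frac1{k^2}=\frac{M\Delta}{16k^7}.\qquad∎$$

### Proof of Theorem 2

Put $\kappa=\lceil8\ln n\rceil$. A Hamming ball of radius $\kappa/4$ occupies at most an $e^{-\kappa/8}\le1/n$ fraction of $\{0,1\}^\kappa$. Greedy selection therefore finds, in polynomial time, $n$ words with pairwise distances at least $\kappa/4$.

Choose disjoint sets $J_{t,0},J_{t,1}$ for $t=1,\dots,\kappa$, each with $b=\lfloor n/(8\kappa)\rfloor$ inputs. The set $J^*$ of the other inputs has size at least $3n/4$. The neuron of a word $c$ has weight $+1$ on $J^*$ and on each $J_{t,c_t}$, and weight $-1$ elsewhere. All biases are $+1$, so all thresholds equal $\tau=\lceil(n-1)/2\rceil$.

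One factoring for $J^*$ and two for each $J_{t,\beta}$ cover the layer without overlap. Binary counters for them use $O(n)$ gates in total. Each neuron adds $O(\log n)$ numbers of $O(\log n)$ bits and compares the result with $\tau$. Tseitin's encoding of this circuit proves part 1.

If $\lambda\ge b$, part 2 follows from Lemma 1. Otherwise let $X$ be the all-$(+1)$ input, and put
$$L=\lfloor b/(\lambda+1)\rfloor\ge b/(2(\lambda+1)).$$
Take one block of $L(\lambda+1)$ literals from each $J_{t,\beta}$. Condition (i) holds with $G$ the set of all neurons, $K=2\kappa$ and $s=\lceil\kappa/4\rceil$.

Let $t_0=(\tau-1)\bmod(\lambda+1)$. Let $T_u$ consist of the first $t_0+u(\lambda+1)$ literals of $X$ on $J^*$, for as long as that many exist. For every $i$ and $q$, the count $|\rho(0,q)\cap W_i|$ is congruent to $\tau-1$ modulo $\lambda+1$. It is at most $\lambda+n/8\le\tau-1$. Each increment of $u$ adds $\lambda+1$ to it, and $\tau+\lambda\le|J^*|$. So (ii) holds, and
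$$|F|\ge nL/8=\Omega\big(n^2/((\lambda+1)\log n)\big).\qquad∎$$

### Proof of Corollary 1

Assume $\mathsf{mst}>0$ and put $\theta=\mathsf{mst}/(16c\log2n)$. Discard every factoring with $\min(|I|,|J|)\le\theta$. This uncovers $r\le\theta c$ weights, so $8r\log2n\le\mathsf{mst}/2$. Since $r<\mathsf{mst}\le mn$, some factoring remains. The number remaining is at most $c/\theta=16c^2\log(2n)/\mathsf{mst}$. Substituting these values in Theorem 1 gives the claim. ∎

### Proof of Theorem 3

**Correctness.** Write $[z]_h=\min(h,\max(0,z))$. Let $c_v$ be the number of true literals of $C_v$, and put $z=c_v-(\tau-d_v-1)$. Step 3 requires that exactly the first $[z]_{d_v+2}$ wires of $v$ be true. Assume that this holds at $v$.

Suppose that $e$ of the $a$ new literals at a child $v'$ are true. The child should have $[z+e-a]_{d_v+2-a}$ true wires. Step 4 gives it $\big[[z]_{d_v+2}+e-a\big]_{d_v+2-a}$. These numbers are equal when $0\le z\le d_v+2$. Both are $0$ when $z<0$, and both are $d_v+2-a$ when $z>d_v+2$. Correctness follows by induction.

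**Size.** The distances between consecutive neurons in the list sum to at most $2\,\mathsf{mst}$. A position counted by $d_v$ distinguishes two consecutive neurons below $v$. So the values $d_v$ on each level of the binary tree sum to at most $2\,\mathsf{mst}$. Each child of $v$ costs $O((d_v+2)\log^2n)$ gates, and the root costs $O(n\log^2n)$. Summing gives the stated size. The approximation ratio follows from Lemma 1 and Theorem 1 with $r=0$.

**Arc consistency.** Consider the sorting networks on the path to leaf $i$. Within them, every literal of $W_i$ enters once, and every wire enters at most one comparator. Given a partial input $\rho$, evaluate these networks with the literals of $\rho\cap W_i$ true and the other literals of $W_i$ false. Unit propagation derives every wire that evaluates to true. So it derives $y_i$ when $|\rho\cap W_i|\ge\tau_i$, which is a conflict if $\neg y_i$ is assigned.

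Now suppose that $|\rho\cap W_i|=\tau_i-1$, that $\neg y_i$ is assigned, and that $\ell\in W_i$ is unassigned. Raising one input of a comparator raises exactly one of its outputs. Hence raising $\ell$ changes a single path of wires, and this path ends in $y_i$.

Unit propagation falsifies the path backwards. At an OR gate, a false output makes the input on the path false. At an AND gate, the other input evaluates to true and has been derived, so the same holds. Thus $\neg\ell$ is derived.

Exchanging true and false gives the dual inferences. A single threshold constraint implies no other literals. ∎

### Proof of Theorem 4

We build an AND/OR circuit over the $2n$ input literals. To evaluate it on a partial input $\rho$, set exactly the literals of $\rho$ to true. Output $a$ will be true whenever $|\rho\cap W_a|\ge n/2$, and on total inputs it will be true only then. The Tseitin encoding of such a circuit is a propagating encoding. Put $D=\lceil n^{4/5}\rceil$.

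**Truncated counters.** A *piece* is the restriction of some $W_a$ to a dyadic interval of at least two inputs. On an interval of length $2^t$, each weight vector is one of $2^t$ characters, up to sign. So there are at most $2n$ pieces of each length. The *excess* of a piece $P$ is $e_P=|\rho\cap P|-|P|/2$.

Set $v_P=e_P$ for pieces of length two. For a longer piece with halves $P_1,P_2$, set
$$v_P=\begin{cases}\min(D,\ v_{P_1}+v_{P_2})&\text{if }v_{P_1}+v_{P_2}\ge-dD,\\-\infty&\text{otherwise.}\end{cases}$$
Then $v_P\le e_P$. Represent $v_P$ by wires for the statements $v_P\ge t$, where $-dD\le t\le D$. To compute them, sort the wires of both halves together, and conjoin the appropriate outputs with the lowest wire of each half. All pieces together cost $O(nDd^4)$ gates.

A flag $f_a$ states that $v_P=D$ for some piece $P\subseteq W_a$. The flags are computed recursively with $O(1)$ further gates per piece.

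*If $e_{W_a}\ge0$, then $v_{W_a}\ge0$ or $f_a$ is true.* Let $P\subseteq W_a$ be a minimal piece with $e_P\ge D$, or let $P=W_a$ if there is none. Every proper subpiece of $P$ has excess less than $D$. It also has excess at least $-dD$, because $e_P\ge0$ and its complement in $P$ consists of at most $d$ proper subpieces. By induction, $v=e$ on all proper subpieces. So $v_P=\min(D,e_P)$, which proves the claim.

*On a total input, at most $R=\lceil dn^2/D^2\rceil$ flags are true.* On an interval of length $2^t$, the squared inner products of the input with the characters sum to $4^t$, by Parseval's identity. So at most $4^t/(4D^2)$ characters give a piece of excess at least $D$. Each character serves $n/2^t$ neurons, and there are $n/2^t$ intervals. Each of the $d$ lengths therefore flags at most $n^2/(4D^2)$ neurons.

**Pooled counters.** Choose a prime $p$ with $Rd<p\le2Rd$. View $a\in\{0,1\}^d$ as a polynomial of degree less than $d$ over $\mathbb F_p$. Form the $p^2$ *buckets* $\{a:a(\alpha)=\beta\}$ for $\alpha,\beta\in\mathbb F_p$. Each neuron lies in $p$ buckets, and two neurons share fewer than $d$. So on a total input, every flagged neuron is the only flagged member of some bucket.

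For each bucket $B$ build the following circuit. For a coordinate $t$ and a bit $\beta$, let $z_{t,\beta}$ be the OR of the flags $f_a$ with $a\in B$ and $a_t=\beta$. Set $E_{0,0}$ to true and $E_{0,1}$ to false. For nonzero $j\in\{0,1\}^d$, let $t$ be its first nonzero coordinate, and let $j'$ be $j$ with that coordinate cleared. For $\pi\in\{0,1\}$ define
$$E_{j,\pi}=(E_{j',\pi}\wedge z_{t,0})\vee(E_{j',1-\pi}\wedge z_{t,1}).$$
Using a sorting network, let $o_B$ state that at least $n/2$ of the values
$$(E_{j,0}\wedge[x_j=+1])\vee(E_{j,1}\wedge[x_j=-1])$$
are true.

If $a\in B$ is flagged, then $E_{j,\langle a,j\rangle\bmod2}$ is true for all $j$. So $|\rho\cap W_a|\ge n/2$ implies $o_B$. If $a$ is the only flagged member of $B$, the other wires $E_{j,\pi}$ are false, and the converse holds too. Hence
$$y_a=[v_{W_a}\ge0]\ \vee\ \Big(f_a\wedge\bigwedge_{B\ni a}o_B\Big)$$
has the required behaviour. The circuit has $O(nDd^4+p^2nd^2)=O(n^{9/5}\log^6n)$ gates of fan-in two. ∎

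### Proof of Theorem 5

Let $n$ be large, let $s=\lfloor c\,n^{3/2}/\log n\rfloor$, and let $F$ be an encoding with at most $s$ clauses.

**Reducing the variables.** Suppose that some nonempty set $V$ of auxiliary variables occurs in at most $|V|$ clauses, and choose $V$ minimal. Then those clauses can be matched to distinct variables of $V$ occurring in them. This is immediate when $|V|=1$. Otherwise every nonempty proper subset $U$ occurs in more than $|U|$ clauses. So $V$ occurs in exactly $|V|$ clauses, and Hall's theorem applies.

These clauses can be satisfied using $V$ alone, so deleting them and $V$ leaves an encoding. By repeating this, we may assume that $F$ uses a fixed set of $v=s+2n$ variables.

**Reducing the width.** Put $w=\lceil64v\ln(s+1)/n\rceil$. Given a model of $F$, process the clauses in a fixed order, starting with no literal marked. In the current clause take the first $w$ unmarked literals, or all of them if fewer remain.

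- If one of them is true, replace the clause by these literals and go to the next clause.
- Otherwise mark them and repeat with the same clause.

Every clause has a true literal, and only false literals are marked. So each repetition marks exactly $w$ new literals, and there are at most $v/w$ repetitions.

The resulting formula implies $F$ and is satisfied by the given model. It is determined by the list of clauses at which repetitions occurred, so at most $(s+1)^{v/w}\le e^{n/64}$ formulas arise. One of them, $F'$, has models for at least an $e^{-n/64}$ fraction of the inputs. It has at most $s$ clauses, each of width at most $w$.

**Counting.** Fix any formula $F'$ with these last two properties, independently of the layer. Fix one model for each input that has one. For each $i$, the output $y_i$ is constant in these models on a set $A_i$ of inputs of density at least $\frac12e^{-n/64}\ge e^{-n/32}$.

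Suppose that $F'$ implies an encoding of the layer. If the constant value is true, then $\langle w_i,x\rangle\ge-1$ on $A_i$, and we put $A_i'=-A_i$. If it is false, then $\langle w_i,x\rangle\le0$ on $A_i$, and we put $A'_i=A_i$. In both cases, and for any bias, $w_i$ has Hamming distance at least $(n-1)/2$ from $A_i'$.

Let $\varphi$ be the distance to $A_i'$. The lower tail bound gives
$$e^{-n/32}\le\Pr[\varphi=0]\le e^{-2(\mathbb E\varphi)^2/n},$$
so $\mathbb E\varphi\le n/8$. The upper tail bound then gives $\Pr[\varphi\ge(n-1)/2]\le e^{-n/8}$. The $n$ weight vectors of a random layer are independent. So the fixed formula $F'$ can arise from at most an $e^{-n^2/8}$ fraction of the weight matrices.

The number of possible formulas $F'$ is at most $(2v+1)^{sw}=e^{O(c^2n^2)}$. For sufficiently small $c$ this is at most $e^{n^2/16}$, and a union bound completes the proof. ∎
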